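# The Sample Complexity of Relative Approximation for Multi-Dimensional CDFs and Rarely Trading Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Castiglioni, Lunghi and Marchesi showed that, in every fixed dimension $n$, a cumulative distribution function $F$ can be learned on a fine grid to additive error $\epsilon$ from $\tilde O(\epsilon^{-3})$ one-bit queries. We determine how far this guarantee can be improved where $F$ is small. For every $n\ge2$, achieving error $\epsilon\max\{F(x),\rho\}$ at all grid points takes
$$\tilde\Theta\left(\rho^{-2}\epsilon^{-3}+(\rho\epsilon)^{-\left(3-1/\lfloor n/2\rfloor\right)}\right)$$
queries. Dimensional invariance therefore fails for relative error, and the gain in the exponent over the additive bound vanishes as $n$ grows. We also obtain tight multiplicative guarantees for fixed-price mechanisms. In a two-sided market with $n$ agents and optimal revenue at least $\rho$, finding a $(1-\epsilon)$-optimal mechanism takes $\tilde\Theta(\rho^{-(2-2/n)}\epsilon^{-3})$ queries.

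## 1 Introduction

This paper asks how well the small values of a multi-dimensional *cumulative distribution function* (CDF) can be learned from *one-bit feedback*.

Let $\mathcal D$ be an unknown distribution on $[0,1]^n$, with CDF $F(x)=\mathbb P_{X\sim\mathcal D}(X\le x)$. A query is a point $x$, and its answer is the bit $\mathbb I[X\le x]$ for a fresh sample $X$. In a market with $n$ agents, $x$ encodes posted prices, the bit says whether everybody accepts, and $F(x)$ is the probability of trade.

Castiglioni, Lunghi and Marchesi [CLM26a] proved that $\tilde O(\epsilon^{-3})$ queries estimate $F$ within $\epsilon$ on a fine grid, in any fixed dimension. The exponent $3$ is already necessary for $n=1$ [KL03, PSTW23]. However, an additive guarantee says little when $F(x)$ is small, and a trade that requires unanimous consent may well be rare. The standard stronger guarantee is a *relative $(\rho,\epsilon)$-approximation* [HS11], namely a function $\widetilde P$ with
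$$|\widetilde P(x)-F(x)|\le\epsilon\max\{F(x),\rho\}\qquad\text{for all }x. \tag{1}$$

Running the algorithm of [CLM26a] with accuracy $\rho\epsilon$ achieves (1) with $\tilde O(\rho^{-3}\epsilon^{-3})$ queries. In one dimension this approach is wasteful. For a single buyer with value in $[\rho,1]$, a price earning a $1-\epsilon$ fraction of the optimal revenue can be found with $\tilde\Theta(\rho^{-1}\epsilon^{-3})$ queries [TWZ26]. Since the additive rate does not depend on the dimension, one might expect the same saving for every $n$. We show that this is impossible, and we find the correct rate.

**Theorem** (Theorems 3.1 and 3.2). *Fix $n\ge2$ and let $k=\lfloor n/2\rfloor$. Up to polylogarithmic factors, the sample complexity of relative $(\rho,\epsilon)$-approximation on a sufficiently fine grid is*
$$N(\rho,\epsilon):=\frac1{\rho^2\epsilon^3}+\frac1{(\rho\epsilon)^{3-1/k}}.$$

For constant $\epsilon$ and $n=2,3,4,5,6,7,\dots$, the exponent of $1/\rho$ is $2,\,2,\,\frac52,\,\frac52,\,\frac83,\,\frac83,\dots$. Thus the bound from [CLM26a] can be improved polynomially in each dimension, but no exponent below $3$ works in all dimensions.

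**Relation with Full Feedback.** When the samples themselves are observed, the empirical CDF satisfies (1) after $\tilde O(\rho^{-1}\epsilon^{-2})$ samples in every fixed dimension [LLS01, HS11]. A one-dimensional inequality of this kind is used for pricing in [JTWZ26]. The dependence of our exponent on $n$ is therefore caused by the feedback.

**Relation with Subsequent Work.** The papers [CLM26b, CLM26c, BCLM26, BDFL26] study regret in this feedback model, which is an additive criterion. The "relative learning" of [CLM26b, CLM26c] refers to additive estimates of differences $F(x)-F(y)$. For $n\ge2$, we know of no earlier bound for (1) below $\tilde O(\rho^{-3}\epsilon^{-3})$, and no lower bound beyond the one-dimensional one.

### 1.1 Overview of the Results

We consider five tasks. For each, [CLM26a] gives the upper bound $\tilde O(\rho^{-3}\epsilon^{-3})$. In the three pricing tasks, the optimum is promised to be at least $\rho$, and the learner must obtain a $1-\epsilon$ fraction of it. All rates below are tight up to polylogarithmic factors.

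| Task | Sample complexity | Theorem |
|---|---|---|
| CDF of an arbitrary distribution, on a grid | $N(\rho,\epsilon)$ | 3.1, 3.2 |
| CDF with density bounded by a large constant | $\rho^{-(2-1/n)}\epsilon^{-3}$ | 3.4 |
| Lipschitz objective, with polynomial Lipschitz constant | $N(\rho,\epsilon)$ | 6.1 |
| Revenue, with buyers and sellers | $\rho^{-(2-2/n)}\epsilon^{-3}$ | 6.2 |
| Revenue, with buyers only | $\rho^{-1}\epsilon^{-3}$ | 6.2 |

**The Role of the Density.** For additive error, an upper bound $\sigma$ on the density affects only logarithmic factors. For relative error, constant $\sigma$ and polynomially large $\sigma$ give different exponents (Corollary 3.3 and Theorem 3.4).

**Fixed-Price Mechanisms.** The single-buyer rate extends to bilateral trade and to markets with any fixed number of buyers and no sellers. It fails in every two-sided market with at least three agents.

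### 1.2 Challenges and Techniques

Estimating $F(x)$ within $\eta$ costs about $F(x)/\eta^2$ queries when $F(x)\ge\eta$. This suggests querying only points where $F$ is small. The obstacle is geometric: covering the set $\{F\le q\}$ by orthants of mass about $q$ may require $q^{-k}$ of them. Low-mass orthants are cheap to measure, but there are many of them.

**Hiding an Atom.** In our hard instance, a query corresponds to a box in $k$ dimensions, and its variance is at least of the order of the box's average side length. We plant an atom of mass $\eta$ at a random location. A plain atom could be found by binary search, so we also subtract from the background its projection onto the Haar functions with support volume above roughly $\eta$.

After this correction, a box of volume $v$ has mean squared signal $\tilde O(\eta^2\min\{v,\eta\})$. By the AM–GM inequality, its variance is $\Omega(v^{1/k})$. Each query therefore carries $\tilde O(\eta^{3-1/k})$ information.

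**Learning Below a Cover.** The algorithm first learns a cover of $\{F\le q\}$ by $\tilde O(q^{-k})$ orthants of mass $\tilde O(q)$. It then finds the heavy dyadic boxes inside them. There are only $\tilde O(1/\eta)$ such boxes in total, however much the orthants overlap. The cost is $\tilde O((q^{-k}+\eta^{-1})q/\eta^2)$, which matches the lower bound at $q=\eta^{1/k}$.

**Borrowed Tools.** Charging heavy boxes to the total probability mass is the central idea of [CLM26a]. Our covers are a version of shallow cuttings, and their existence follows from a standard sampling argument [CS89, Mat92]. The Haar projection is the classical hyperbolic cross projection [DTU18], and the estimates for it are in the style of [Rot54]. Section 4.4 replicates the one-dimensional equal-revenue construction of [KL03, PSTW23].

## 2 Preliminaries

### 2.1 Learning CDFs with Relative Error

Throughout, $n\ge2$ is fixed and $k=\lfloor n/2\rfloor$. Constants may depend on $n$. Tildes hide polylogarithmic factors in the parameters, of degree depending on $n$.

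**Interaction Model.** Lower bounds apply to adaptive randomized algorithms that may query anywhere in $[0,1]^n$ and succeed with probability at least $2/3$. Upper bounds are for success probability $1-\delta$. We bound query counts on an event of that probability, and stopping the algorithm at the stated budget gives a worst-case bound.

**Grids.** As observed in [CLM26a], arbitrary CDFs cannot be learned on the whole cube. We use the grid $\mathcal G_K=\{1/K,\dots,1\}^n$, where $K\ge2$ is a power of two. The algorithm of Theorem 3.2 uses only the order of the coordinates, so it also handles grids that include $0$.

Rounding $X$ up to $\mathcal G_K$ changes no answer to a grid query. When analyzing algorithms, we therefore assume that $\mathcal D$ is supported on $\mathcal G_K$.

**Additional Notation.** Write $[m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)$. For a grid point $x$, let $x^\downarrow=\{y\in\mathcal G_K:y\le x\}$. For $S\subseteq\mathcal G_K$, let $S^\downarrow=\bigcup_{x\in S}x^\downarrow$. Level sets such as $\{F\le q\}$ are taken inside $\mathcal G_K$.

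### 2.2 Multiplicative Guarantees in Small Markets

We use the market model of [CLM26a], with $n_b\ge1$ buyers and $n-n_b$ sellers. For a seller, let $X_i$ and $x_i$ be the valuation and the price. For a buyer, let them be one minus the valuation and one minus the price. Trade occurs exactly when $X\le x$, and it earns the intermediary
$$\mathsf{Rev}(x)=n_b-\sum_{i=1}^n x_i.$$

For a known objective $f$, let $\mathsf{OPT}=\sup_{x\in[0,1]^n}f(x)F(x)$. In the *$(\rho,\epsilon)$-pricing problem*, the learner is promised that $\mathsf{OPT}\ge\rho$ and must output $x$ with $f(x)F(x)\ge(1-\epsilon)\mathsf{OPT}$. Lipschitz constants refer to the $\ell_1$-norm.

## 3 Main Results and Proof Plan

Section 4 proves the following lower bound, using one family of instances for each term.

**Theorem 3.1.** *There is $c_n>0$ such that, for all $\rho,\epsilon\le c_n$ and $K\ge n/(\rho\epsilon)^2$, computing a relative $(\rho,\epsilon)$-approximation on $\mathcal G_K$ requires at least*
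$$c_n\left(\frac1{\rho^2\epsilon^3}+\frac{(\rho\epsilon)^{-(3-1/k)}}{\ln^n(1/(\rho\epsilon))}\right)$$
*queries.*

Section 5 gives a matching algorithm.

**Theorem 3.2.** *For all $\rho,\epsilon\in(0,1]$ and $\delta\in(0,1)$, a relative $(\rho,\epsilon)$-approximation on $\mathcal G_K$ can be computed with probability $1-\delta$ from $N(\rho,\epsilon)\cdot\operatorname{polylog}(K/(\rho\epsilon\delta))$ queries.*

Both results transfer to the whole cube when there is a density.

**Corollary 3.3.** *For distributions with density at most $\sigma$, a relative $(\rho,\epsilon)$-approximation on $[0,1]^n$ can be computed from $N(\rho,\epsilon)\cdot\operatorname{polylog}(\sigma/(\rho\epsilon\delta))$ queries. If $\sigma\ge(2n/(\rho\epsilon)^2)^n$, the lower bound of Theorem 3.1 holds for this class.*

*Proof.* Apply Theorem 3.2 with $\epsilon/2$ and $K\ge2n\sigma/(\rho\epsilon)$. Estimate $F(x)$ by rounding $x$ down to the grid, and by $0$ if some $x_i<1/K$. Rounding lowers $F$ by at most $n\sigma/K\le\rho\epsilon/2$, so (1) holds.

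For the lower bound, take the least power of two $K\ge n/(\rho\epsilon)^2$. Let $X$ be supported on $\mathcal G_K$, and let $W$ be independent and uniform on $[0,1)^n$. Then $X-W/K$ has density at most $K^n$ and has the same CDF as $X$ on the grid. We simulate a query to it at $x$ by drawing $W$ and querying $X$ at $x+W/K$, rounded down. Hence an algorithm for this class solves the problem of Theorem 3.1. ∎

The next theorem is proved in the appendix with the same tools.

**Theorem 3.4.** *Fix a constant $\sigma\ge2(8n^2)^n$. For sufficiently small $\rho$ and $\epsilon$, relative $(\rho,\epsilon)$-approximation on $[0,1]^n$ for distributions with density at most $\sigma$ has sample complexity $\tilde\Theta(\rho^{-(2-1/n)}\epsilon^{-3})$.*

## 4 Hard Instances

We prove the lower bounds for the pricing problem, and transfer them to CDFs in Section 4.5.

### 4.1 Identifying an Instance

The following is a standard change-of-measure argument.

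**Lemma 4.1.** *Let $F_0$ and $(F_z)_{z\in Z}$ be CDFs, with $4\le|Z|<\infty$. Suppose that $F_z(x)\le1/2$ whenever $F_z(x)\ne F_0(x)$. Suppose also that, with the convention $0/0=0$,*
$$\frac1{|Z|}\sum_{z\in Z}\frac{(F_z(x)-F_0(x))^2}{F_z(x)}\le\beta\qquad\text{for all }x\in[0,1]^n.$$
*Then an algorithm that outputs $z$ with probability at least $2/3$ under every $F_z$ needs at least $1/(20\beta)$ queries.*

*Proof.* Let $P_0$ and $P_z$ be the laws of a run with $T$ queries. Under $P_0$, at most two indices are output with probability above $1/3$. For every other $z$, and so for at least half of $Z$, data processing gives
$$\mathrm{KL}(P_0\|P_z)\ge\mathrm{kl}(1/3,2/3)>1/5,$$
where $\mathrm{kl}$ is the Bernoulli divergence. The chain rule and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(P_0\|P_z)\le2\,\mathbb E_{P_0}\sum_{t=1}^T\frac{(F_z(x_t)-F_0(x_t))^2}{F_z(x_t)}.$$
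The law $P_0$ does not depend on $z$. Averaging over $z$ thus yields $1/10\le2\beta T$. ∎

### 4.2 Hiding an Atom from All Boxes

Let $M=2^m$, let $U$ be the uniform distribution on $Z=[M]^k$, and put $\Gamma=3(m+1)^{k-1}$. A *box* is a product of intervals. The next lemma hides an atom of mass $\gamma$ so that, on average, every box detects it as weakly as a box of volume $\Gamma^2\gamma$ would.

**Lemma 4.2.** *For every $0<\gamma\le1/\Gamma$, there are probability measures $(\mu_z)_{z\in Z}$ on $Z$ with the following properties.*

1. *$\mu_z(\{z\})\ge\gamma$, and $\mu_z(\{y\})\le2M^{-k}$ for all $y\ne z$.*
2. *Every box $Q\subseteq Z$ satisfies*
$$\mathbb E_{z\sim U}\big(\mu_z(Q)-U(Q)\big)^2\le\gamma^2\min\{U(Q),\Gamma^2\gamma\}.$$

*Proof.* **The Haar Basis.** On $[M]$, assign level $*$ to the constant function $1$. For $j\in\{0,\dots,m-1\}$, each dyadic interval of size $2^{-j}M$ carries a function of level $j$. This function is $1$ on the left half of the interval, $-1$ on its right half, and $0$ elsewhere. Put $v(*)=1$ and $v(j)=2^{-j}$.

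Tensor products of these functions form an orthogonal basis of $L^2(U)$. The *shape* $\mathbf j$ of a basis function is its vector of levels, and we set $v(\mathbf j)=\prod_iv(j_i)$. The functions $\psi$ of shape $\mathbf j$ have disjoint supports and squared norm $v(\mathbf j)$. Hence the orthogonal projection $\Pi_{\mathbf j}$ onto their span has kernel $\sum_\psi\psi(z)\psi(y)/v(\mathbf j)$, whose absolute value is at most $1/v(\mathbf j)$.

Every box $Q$ satisfies
$$\|\Pi_{\mathbf j}\mathbb I_Q\|_2^2\le v(\mathbf j). \tag{2}$$
Both sides factor over coordinates, so it suffices to check this for an interval. The case of level $*$ is immediate. At level $j$, at most two basis functions have a nonzero inner product with the indicator of the interval. Each inner product is at most $2^{-j-1}$ in absolute value, so the squared norm is at most $2\cdot2^{-2j-2}\cdot2^j\le2^{-j}$.

**The Projection.** Let $\theta=\Gamma\gamma\le1$ and $\Pi=\sum_{v(\mathbf j)\ge\theta}\Pi_{\mathbf j}$. Once the first $k-1$ levels are fixed, the values $v(\mathbf j)$ form a sequence $w,w,w/2,w/4,\dots$. Summing these geometric series over the $(m+1)^{k-1}$ choices gives
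$$\sum_{v(\mathbf j)\ge\theta}\frac1{v(\mathbf j)}\le\frac\Gamma\theta=\frac1\gamma,\qquad\sum_{v(\mathbf j)<\theta}v(\mathbf j)\le\Gamma\theta=\Gamma^2\gamma. \tag{3}$$
In particular, the kernel $\kappa(z,y)$ of $\Pi$ satisfies $|\kappa|\le1/\gamma$.

**The Measures.** Define
$$\mu_z(\{y\})=\gamma\,\mathbb I[y=z]+\big(1-\gamma\kappa(z,y)\big)M^{-k}.$$
Since $1-\gamma\kappa\in[0,2]$, this measure is nonnegative and has property 1. Moreover,
$$\mu_z(Q)-U(Q)=\gamma\,(\mathbb I_Q-\Pi\mathbb I_Q)(z).$$
As $\theta\le1$, the projection $\Pi$ fixes constants. Taking $Q=Z$ therefore shows that $\mu_z$ has total mass one.

Finally, $\|\mathbb I_Q-\Pi\mathbb I_Q\|_2^2$ is at most $\|\mathbb I_Q\|_2^2=U(Q)$ by orthogonality. It is also at most $\Gamma^2\gamma$ by (2) and (3). This proves property 2. ∎

### 4.3 From Boxes to Orthants

We now embed $Z$ in $[0,1]^n$ and add mass that makes large boxes noisy.

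**Lemma 4.3.** *For sufficiently small $\rho$ and $\epsilon$, there is a $3/(\rho\epsilon)$-Lipschitz objective $f:[0,1]^n\to[0,1]$ whose $(\rho,\epsilon)$-pricing problem requires $\Omega\big((\rho\epsilon)^{-(3-1/k)}/\ln^n(1/(\rho\epsilon))\big)$ queries.*

*Proof.* Let $\eta=\rho\epsilon$ and $\gamma=40\eta$, and let $M$ be the power of two in $[1/\eta,2/\eta)$. For small $\eta$ we have $\gamma\le1/\Gamma$, so Lemma 4.2 applies.

**The Embedding.** For $t\in[M]$, let $\pi(t)=\big(\frac t{M+1},1-\frac t{M+1}\big)$. For $y\in Z$, let $\phi(y)=(\pi(y_1),\dots,\pi(y_k))$, with a final coordinate $0$ if $n$ is odd. A query $x$ determines intervals and a box,
$$I_i(x)=\{t\in[M]:\pi(t)\le(x_{2i-1},x_{2i})\},\qquad Q(x)=\prod_{i=1}^kI_i(x).$$
Then $\phi(y)\le x$ holds exactly when $y\in Q(x)$.

**The Instances.** For $z\in Z$, a sample from $\mathcal D_z$ is generated as follows.

- With probability $1/8$, it is $\phi(y)$ for $y\sim\mu_z$.
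- With probability $1/8$, choose $i\in[k]$ and $t\in[M]$ uniformly. The $i$-th pair of coordinates is $\pi(t)$, and all other coordinates are $0$.
- With probability $\rho$, it is the origin.
- With the remaining probability, it is $\mathbf 1$.

Define $\mathcal D_0$ in the same way, with $U$ in place of $\mu_z$. For $x\ne\mathbf 1$ and $\rho\le1/4$,
$$F_z(x)=\rho+\frac18\mu_z(Q(x))+\frac1{8k}\sum_{i=1}^k\frac{|I_i(x)|}M\le\frac12. \tag{4}$$

**Information per Query.** If $x=\mathbf 1$ or $Q(x)=\varnothing$, all the CDFs agree at $x$. Otherwise, let $v=U(Q(x))>0$. The AM–GM inequality applied to (4) gives $F_z(x)\ge v^{1/k}/8$. By Lemma 4.2 and the inequality $\min\{a,b\}\le a^{1/k}b^{1-1/k}$,
$$\mathbb E_{z\sim U}\frac{(F_z(x)-F_0(x))^2}{F_z(x)}\le\frac{\gamma^2\min\{v,\Gamma^2\gamma\}}{8v^{1/k}}\le\frac{\gamma^2(\Gamma^2\gamma)^{1-1/k}}8.$$
Since $\Gamma^2=O(\ln^n(1/\eta))$, Lemma 4.1 shows that identifying $z$ requires the stated number of queries.

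**Good Prices Identify the Atom.** Let
$$f(x)=\max\Big\{0,\ 1-(M+1)\min_{y\in Z}\|x-\phi(y)\|_1\Big\}.$$
Its Lipschitz constant is $M+1\le3/\eta$. It is positive only on the open $\ell_1$-balls of radius $1/(M+1)$ around the points $\phi(y)$, and these balls are disjoint.

In the ball around $\phi(y)$, we have $x\neq\mathbf 1$ and $I_i(x)\subseteq\{y_i\}$ for every $i$. If $y\ne z$, then (4) and Lemma 4.2 give $F_z(x)\le\rho+3/(8M)\le\rho+\eta$. On the other hand, under $\mathcal D_z$,
$$\mathsf{OPT}\ge F_z(\phi(z))\ge\rho+5\eta.$$
For $\epsilon\le1/2$ we have $(1-\epsilon)(\rho+5\eta)>\rho+\eta$. Every valid output therefore lies in the ball around $\phi(z)$, and so determines $z$. ∎

### 4.4 Many Separate Pricing Problems

The second family places one-dimensional instances along the zero-revenue hyperplane. Call $A\subseteq[0,1]^n$ an *$h$-packing* if:

- every $a\in A$ has $\mathsf{Rev}(a)=0$ and $a_1\ge2h$;
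- for every ordered pair of distinct $a,a'\in A$, some coordinate satisfies $a'_i\ge a_i+4h$.

From now on, let $c=1/(8n^2)$.

**Lemma 4.4.** *If $1\le n_b\le n-1$ and $1\le J\le(c/h)^{n-1}$, there is an $h$-packing of size $J$ inside $[\frac1{2n},1-\frac1{2n}]^n$.*

*Proof.* Start from $(n_b/n)\mathbf 1$. Add a multiple of $4h$ from $[0,4c]$ to each of the first $n-1$ coordinates, and subtract the total from the last coordinate. This gives at least $(c/h)^{n-1}$ points of zero revenue. No coordinate moves by more than $4cn=1/(2n)$, and $2h\le2c\le1/(2n)$. Two distinct points differ by a nonzero vector whose entries are multiples of $4h$ and sum to zero, which gives the second condition. ∎

**Lemma 4.5.** *Suppose that an $h$-packing of size $J$ exists, and let $0<p\le1/(2J)$ and $\epsilon\le1/20$. Then the $(hp,\epsilon)$-pricing problem for $\mathsf{Rev}$ requires $\Omega(J/(p\epsilon^3))$ queries, even on distributions supported where $\mathsf{Rev}\le2h$.*

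*Proof.* Let $m=\lfloor1/(5\epsilon)\rfloor$ and $t_j=h(1+j/m)$ for $0\le j\le m$. For each $a$ in the packing, place atoms at $y_{a,j}=a-t_je_1$, where $e_1$ is the first unit vector. Thus $\mathsf{Rev}(y_{a,j})=t_j$.

Under $\mathcal D_0$, the atoms $y_{a,j},\dots,y_{a,m}$ have total mass $hp/t_j$, for every $j$. The remaining mass $1-Jp\ge1/2$ is at $\mathbf 1$. The atom $y_{a,m}$ has mass $p/2$, and each $y_{a,j}$ with $j<m$ has mass at most $p/m$.

For $j\in[m]$, obtain $\mathcal D_{a,j}$ by moving all the mass of $y_{a,j-1}$ to $y_{a,j}$. This raises the CDF by at most $p/m$ on
$$W_{a,j}=\{x:x\ge y_{a,j}\}\setminus\{x:x\ge y_{a,j-1}\},$$
and leaves it unchanged elsewhere. For fixed $a$, these sets are disjoint.

**Information per Query.** Suppose that $x$ belongs to exactly $r\ge1$ of the sets $W_{a,j}$. These have $r$ different values of $a$, so $F_{a,j}(x)\ge F_0(x)\ge rp/2$. Lemma 4.1 therefore applies with
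$$\beta=\frac1{Jm}\cdot\frac{r(p/m)^2}{rp/2}=\frac{2p}{Jm^3}.$$

**Good Prices Identify the Instance.** Atoms $y,y'$ belonging to different packing points satisfy $y'_i\ge y_i+3h$ for some $i$. A point above both has revenue at most $2h-3h<0$. Hence a point with positive revenue lies above the atoms of at most one $a$. It follows that the sets $W_{a,j}\cap\{\mathsf{Rev}>0\}$ are pairwise disjoint, and that $\mathsf{Rev}\cdot F_0\le hp$ everywhere.

Under $\mathcal D_{a,j}$, the point $y_{a,j}$ earns
$$\frac{hp\,t_j}{t_{j-1}}\ge hp\Big(1+\frac1{2m}\Big)>\frac{hp}{1-\epsilon}.$$
Every valid output thus lies in $W_{a,j}\cap\{\mathsf{Rev}>0\}$, and so determines $(a,j)$. ∎

**Corollary 4.6.** *For sufficiently small $\rho$ and $\epsilon$, there is a $3/(\rho\epsilon)$-Lipschitz objective $f:[0,1]^n\to[0,1]$ whose $(\rho,\epsilon)$-pricing problem requires $\Omega(\rho^{-2}\epsilon^{-3})$ queries.*

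*Proof.* Apply Lemmas 4.4 and 4.5 with $n_b=1$, $p=2\rho$, $h=cp^{1/(n-1)}$ and $J=\lfloor1/(2p)\rfloor$. Let $f$ be $\mathsf{Rev}/(2h)$ truncated to $[0,1]$. Its Lipschitz constant is $O(1/\rho)$, which is at most $3/(\rho\epsilon)$ for small $\epsilon$. On the hard instances, $fF=\max\{0,\mathsf{Rev}\cdot F\}/(2h)$. The valid outputs are therefore unchanged, and the optimum is at least $p/2=\rho$. ∎

### 4.5 Proof of Theorem 3.1

**Lemma 4.7.** *Let $f:[0,1]^n\to[0,1]$ be $L$-Lipschitz, and let $K\ge2nL/(\rho\epsilon)$. If $\widetilde P$ is a relative $(\rho,\epsilon/4)$-approximation on $\mathcal G_K$, then any maximizer of $f\widetilde P$ on the grid solves the $(\rho,\epsilon)$-pricing problem.*

*Proof.* Rounding a point up to the grid loses at most $nL/K\le\epsilon\,\mathsf{OPT}/2$. On the grid,
$$|f\widetilde P-fF|\le\tfrac\epsilon4\max\{fF,\rho\}\le\tfrac\epsilon4\mathsf{OPT}.$$
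So maximizing $f\widetilde P$ loses at most a further $\epsilon\,\mathsf{OPT}/2$. ∎

By Lemma 4.7, an algorithm as in Theorem 3.1 solves the $(\rho,4\epsilon)$-pricing problem for every $[0,1]$-valued objective with $L\le3/(4\rho\epsilon)$. Lemma 4.3 and Corollary 4.6 now give the two terms of the theorem. ∎

## 5 From Shallow Covers to Estimates

### 5.1 Estimation Procedures

We use two routines based on Bernstein's inequality. Their proof is in the appendix.

**Lemma 5.1.** *There are procedures $\mathsf{Test}$ and $\mathsf{Est}$ such that, with probability at least $1-\delta$, all calls at grid points satisfy the following.*

- *$\mathsf{Test}(x,q)$ accepts if $F(x)\le q$ and rejects if $F(x)>4q$. It uses $\tilde O(1/q)$ queries.*
- *$\mathsf{Est}(x,\tau)$ returns $F(x)$ within $\tau$. It uses $\tilde O((F(x)+\tau)/\tau^2)$ queries.*

All upper bounds below are proved on this event.

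### 5.2 Learning Below a Given Set

A *dyadic box* is a product of dyadic intervals of $\{1/K,\dots,1\}$. Its *children* are the at most $2n$ boxes obtained by halving one side. With $\ell=1+\log_2K$, each grid point lies in $\ell^n$ dyadic boxes.

Partitioning each interval $\{1/K,\dots,x_i\}$ into maximal dyadic intervals partitions $x^\downarrow$ into at most $\ell^n$ *canonical boxes*. Every dyadic box inside $x^\downarrow$ is contained in one of them.

**Procedure $\mathsf{Explore}(S,\eta)$.**

1. Set $\tau=\eta/(3\ell^n)$, and put the canonical boxes of all points of $S$ in a queue.
2. Process each queued box $B$ once. Compute its mass within $\tau$ by inclusion–exclusion, using at most $2^n$ calls to $\mathsf{Est}(\cdot,\tau/2^n)$. Corners with a zero coordinate contribute zero. Denote the result by $\widehat m(B)$.
3. If $\widehat m(B)\ge2\tau$, mark $B$ and queue its children.
4. When the queue is empty, return the function $G$, where $G(x)$ is the sum of $\widehat m(B)-\tau$ over the marked canonical boxes of $x$.

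**Lemma 5.2.** *The output satisfies $0\le G\le F$ on $\mathcal G_K$. Moreover, $G(x)\ge F(x)-\eta$ whenever all dyadic boxes in $x^\downarrow$ of mass at least $\eta/\ell^n$ lie in $S^\downarrow$. In particular, this holds for $x\in S^\downarrow$. If $F\le q$ on $S$ and $q\ge\eta$, the number of queries is*
$$\tilde O\left(\Big(|S|+\frac{\mathcal D(S^\downarrow)}\eta\Big)\frac q{\eta^2}\right).$$

*Proof.* A marked box contributes a nonnegative amount between $\mathcal D(B)-2\tau$ and $\mathcal D(B)$. This gives $0\le G\le F$.

Let $B\subseteq S^\downarrow$ be a dyadic box of mass at least $3\tau$. Its top corner lies below a point of $S$, so $B$ is contained in an initial box. It is reached from that box by successive halvings. Every box along the way has mass at least $3\tau$ and is therefore marked, including $B$. Under the stated condition on $x$, each canonical box of $x$ thus loses at most $3\tau$. The total loss is at most $\eta$.

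Marked boxes lie in $S^\downarrow$ and have mass at least $\tau$. Hence there are at most $\ell^n\mathcal D(S^\downarrow)/\tau$ of them. Every processed box is a child of a marked box or one of the at most $\ell^n|S|$ initial boxes. All queried corners lie in $S^\downarrow$, so each box costs $\tilde O(q/\eta^2)$ queries. ∎

### 5.3 Building Covers

We use the following known bound on maximal empty orthants.

**Fact 5.3** ([BSTY98, KRSV08]). *Let $R$ be a set of $r\ge1$ points in $\mathbb R^n$, no two of which agree in any coordinate. Consider the open orthants $\{y:y_i<a_i\text{ for all }i\}$, with $a\in(\mathbb R\cup\{\infty\})^n$, that avoid $R$. Only $O(r^{\lfloor n/2\rfloor})$ of them are maximal under inclusion.*

For $R\subseteq\mathcal G_K$, call a grid point $x$ *empty* if $x^\downarrow\cap R=\varnothing$. Then there are $O(|R|^k)$ maximal empty points. To see this, break ties by perturbing every coordinate of $R$ by less than $1/(4K)$. A grid point $x$ is empty exactly when the open orthant with apex $x+\mathbf 1/(2K)$ avoids the perturbed set. So each maximal empty point is the largest grid point below $a-\mathbf 1/(2K)$, for one of the maximal apexes $a$ in Fact 5.3.

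Let $\Lambda=\lceil4\ln(4K^n)\rceil$.

**Lemma 5.4.** *For every $q\in(0,1/2]$, there is $S\subseteq\{F\le\Lambda q\}$ with $\{F\le q\}\subseteq S^\downarrow$ and $|S|=O(\Lambda q^{-k})$.*

*Proof.* Draw a set $R$ of $\lfloor1/(2q)\rfloor\ge1/(4q)$ independent samples from $\mathcal D$. Let $S_R$ consist of the maximal empty points at which $F\le\Lambda q$. Then $|S_R|=O(q^{-k})$.

A fixed $x$ with $F(x)\le q$ is empty with probability at least $1/2$. The probability that some point with $F>\Lambda q$ is empty is at most $K^ne^{-\Lambda/4}\le1/4$. Thus $x\in S_R^\downarrow$ with probability at least $1/4$. The union of $\Lambda$ independent copies of $S_R$ misses some such $x$ with probability at most $K^n(3/4)^\Lambda<1$. ∎

The learner cannot see samples, so Lemma 5.4 only establishes existence. To find a cover, we start from one at a higher level.

**Procedure $\mathsf{Cover}(q)$.**

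1. If $3\Lambda q\ge1$, return $\{\mathbf 1\}$.
2. Compute $S'=\mathsf{Cover}(2\Lambda q)$ and $G=\mathsf{Explore}(S',q)$.
3. Let $A=\{x\in S'^\downarrow:G(x)\le q\}$ and $A'=\{x\in S'^\downarrow:G(x)\le2\Lambda q\}$.
4. Use greedy set cover to find $S\subseteq A'$ with $A\subseteq S^\downarrow$, and return $S$.

**Lemma 5.5.** *For $q\in(0,1]$, $\mathsf{Cover}(q)$ uses $\tilde O(q^{-k-1})$ queries. It returns a set of size $\tilde O(q^{-k})$ with*
$$\{F\le q\}\subseteq S^\downarrow\subseteq\{F\le3\Lambda q\}.$$

*Proof.* The base case is immediate. Otherwise, by induction, $\{F\le2\Lambda q\}\subseteq S'^\downarrow$. By Lemma 5.2, $G\le F\le G+q$ on $S'^\downarrow$. Consequently,
$$\{F\le q\}\subseteq A\subseteq\{F\le2q\},\qquad\{F\le2\Lambda q\}\subseteq A'\subseteq\{F\le3\Lambda q\}.$$
Lemma 5.4 at level $2q$ shows that the set cover instance has a solution of size $O(\Lambda q^{-k})$. The greedy algorithm loses a factor of at most $1+n\ln K$. This size bound does not involve $|S'|$, so the losses do not compound.

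Since $F\le6\Lambda^2q$ on $S'$, the call to $\mathsf{Explore}$ costs $\tilde O((q^{-k}+q^{-1})/q)$ queries. The recursion has logarithmic depth, and its other calls are at higher levels. ∎

### 5.4 Proof of Theorem 3.2

Given $p,\eta\in(0,1]$, set $q=\max\{p,\eta^{1/k}\}$ and compute
$$G_{p,\eta}=\mathsf{Explore}(\mathsf{Cover}(q),\eta).$$
Then $G_{p,\eta}\le F$ everywhere, and $G_{p,\eta}\ge F-\eta$ on $\{F\le p\}$. Since $q^{-k}\le1/\eta$ and $q\ge\eta$, Lemmas 5.2 and 5.5 bound the number of queries by
$$\tilde O(q/\eta^3)=\tilde O\big(p\,\eta^{-3}+\eta^{-(3-1/k)}\big). \tag{5}$$

Let $\widetilde P$ be the pointwise maximum of $G_{p,\epsilon p/2}$ over the powers of two $p\in[\rho,1]$. Then $\widetilde P\le F$. For a given $x$, the least such $p$ with $p\ge F(x)$ satisfies $p\le2\max\{F(x),\rho\}$. Hence
$$\widetilde P(x)\ge F(x)-\epsilon\max\{F(x),\rho\}.$$
Summing (5) over $p$ gives $\tilde O(N(\rho,\epsilon))$ queries. ∎

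**Remark 5.6.** Given a budget of $T$ queries, one can instead use all powers of two $p\in[1/T,1]$, with $\eta$ a suitable polylogarithmic multiple of $(p/T)^{1/3}+T^{-k/(3k-1)}$. By (5), this gives the variance-sensitive guarantee
$$|\widetilde P(x)-F(x)|\le\tilde O\left(\Big(\frac{F(x)}T\Big)^{1/3}+T^{-\frac k{3k-1}}\right)\qquad\text{for all }x\in\mathcal G_K.$$
The guarantee of [CLM26a] is $\tilde O(T^{-1/3})$ at every point.

## 6 Learning in Rarely Trading Markets

We begin with the class of objectives studied in [CLM26a].

**Theorem 6.1.** *For every $L$-Lipschitz $f:[0,1]^n\to[0,1]$, the $(\rho,\epsilon)$-pricing problem can be solved with $\tilde O(N(\rho,\epsilon))$ queries, with polylogarithmic dependence on $L$. For sufficiently small $\rho$ and $\epsilon$, some objective with $L\le3/(\rho\epsilon)$ requires $\tilde\Omega(N(\rho,\epsilon))$ queries.*

*Proof.* The upper bound follows from Theorem 3.2 and Lemma 4.7. The lower bound follows from Lemma 4.3 and Corollary 4.6. ∎

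Revenue is easier than a general objective, because the profitable prices form a halfspace. We show that the relevant halfspace has a much smaller cover than an arbitrary level set.

**Theorem 6.2.** *For sufficiently small $\rho$ and $\epsilon$, the $(\rho,\epsilon)$-pricing problem for $\mathsf{Rev}$ has sample complexity*
$$\tilde\Theta\big(\rho^{-(2-2/n)}\epsilon^{-3}\big)\ \text{ if }1\le n_b\le n-1,\qquad\tilde\Theta\big(\rho^{-1}\epsilon^{-3}\big)\ \text{ if }n_b=n.$$
*The lower bounds lose no logarithmic factors.*

*Proof.* **Lower Bounds.** If $n_b<n$, apply Lemmas 4.4 and 4.5 with
$$p=(\rho/c)^{1-1/n},\qquad h=cp^{1/(n-1)},\qquad J=\lfloor1/(2p)\rfloor.$$
Then $hp=\rho$, and the lower bound is $\Omega(p^{-2}\epsilon^{-3})$. If $n_b=n$, apply Lemma 4.5 to the packing $\{\mathbf 1\}$ with $h=1/2$ and $p=2\rho$.

**Guessing the Optimum.** Take the least power of two $K\ge2n/(\rho\epsilon)$, and let $x^\star$ be an optimal grid point. By rounding, it earns at least $(1-\epsilon/2)\mathsf{OPT}\ge\rho/2$. Let $h$ and $p$ be powers of two with
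$$h\le\mathsf{Rev}(x^\star)<2h,\qquad p/2<F(x^\star)\le p.$$
Then $hp\ge\rho/4$, $h\le n$ and $p\le1$, so there are $O(\log^2(1/\rho))$ possible pairs. Suppose for now that the correct pair is known. Optimality of $x^\star$ implies that, on the grid,
$$\mathsf{Rev}(x)\ge h/2\quad\Longrightarrow\quad F(x)\le4p. \tag{6}$$

**Covering the Profitable Prices.** Let $\Lambda'=1+4(4n+1)^n\log_2K$. Starting from the whole grid, process a dyadic cube with top corner $u$ as follows.

1. Discard it if none of its points has $\mathsf{Rev}\ge h$.
2. Otherwise, add $u$ to $S$ if $\mathsf{Rev}(u)\ge h/2$ or $\mathsf{Test}(u,\Lambda'p)$ accepts.
3. If neither condition holds, split it into its $2^n$ subcubes.

A cube with a single point is never split, so the process terminates. At the end, $x^\star\in S^\downarrow$. By (6) and Lemma 5.1, $F\le4\Lambda'p$ on $S$.

**Counting Splits by Volume.** A split cube of side $s$ satisfies
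$$h-ns\le\mathsf{Rev}(u)<h/2. \tag{7}$$
Thus $s>h/(2n)$. The coordinates of $u$ are multiples of $s$, and (7) confines their sum to an interval of length less than $ns$. So there are $O(s^{1-n})$ split cubes of side $s$, and $O(h^{1-n})$ in total.

If $n_b=n$, then (7) gives $\|\mathbf 1-u\|_1=\mathsf{Rev}(u)<ns$. In that case, only $O(1)$ cubes of each side are split.

**Counting Splits by Mass.** Fix a split cube of side $s$. Its test rejected, so $F(u)>\Lambda'p$. For a power of two $t\in[s,1/2]$, consider the grid points $y\le u$ with
$$2nt\le\|u-y\|_1<4nt.$$
By (7), each satisfies $\mathsf{Rev}(y)=\mathsf{Rev}(u)+\|u-y\|_1\ge h+nt$. The dyadic cube of side $t$ containing $y$ therefore has a top corner with revenue at least $h$. By (6), that cube has mass at most $4p$. At most $(4n+1)^n$ such cubes are involved.

Summing over $t$, the points $y\le u$ with $\|u-y\|_1\ge2ns$ have mass at most $(\Lambda'-1)p$. Hence mass greater than $p$ lies within distance $2ns$ of $u$. Any point is this close to only $O(1)$ top corners of cubes of side $s$. So $O(1/p)$ cubes of each side are split.

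**Total Cost.** Let $R$ be the number of processed cubes, so that $|S|\le R$. The two counts give
$$R=\tilde O\big(\min\{p^{-1},h^{1-n}\}\big)\le\tilde O\big(p^{-(1-2/n)}h^{-(2-2/n)}\big),$$
where the inequality takes a geometric mean with weights $1-2/n$ and $2/n$. If $n_b=n$, then $R=\tilde O(1)$.

Compute $G=\mathsf{Explore}(S,\epsilon p/4)$. Since $\mathcal D(S^\downarrow)\le4\Lambda'pR$, this call and the tests together cost $\tilde O(R/(p\epsilon^3))$ queries. As $hp\ge\rho/4$ and $h\le n$, this is the claimed bound in both cases. Lemma 5.2 also gives $G(x^\star)\ge(1-\epsilon/2)F(x^\star)$.

Finally, try every possible pair $(h,p)$, abandoning any run that exceeds this budget. The correct run completes. Every completed run returns a function with $0\le G\le F$, even if its guess is wrong. Output a point maximizing $\mathsf{Rev}(x)G(x)$ over all completed runs. It earns at least $(1-\epsilon/2)^2\mathsf{OPT}\ge(1-\epsilon)\mathsf{OPT}$. ∎

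## 7 Open Problems

**Intermediate Regularity.** We determine the rate for constant densities and for densities above a fixed polynomial in $1/(\rho\epsilon)$. The transition between them remains open. Similarly, the lower bound of Theorem 6.1 uses a large Lipschitz constant, and we do not determine the worst-case rate for $1$-Lipschitz objectives.

**Logarithmic Factors.** Our bounds match up to powers of logarithms whose degrees grow with $n$. Sharper bounds would be needed to understand relative approximation when the dimension grows with $1/\rho$.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 5.1

Round every accuracy $\tau$ down to an element of $\{1/2,1/4,\dots\}$. For each pair $(x,\tau)$, reserve an independent sequence of answers at $x$. These are revealed as needed and reused by repeated calls. Put $\lambda=\ln(4K^n/(\delta\tau))$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$, the mean of $r$ answers differs from $F(x)$ by at most
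$$\sqrt{2F(x)\lambda/r}+\lambda/r.$$

In the first stage, take $\lceil\lambda/\tau\rceil$ answers. Their mean $\bar F$ has error at most $F(x)/2+2\tau$. Hence $b=2\bar F+4\tau$ satisfies
$$F(x)\le b\le3F(x)+8\tau.$$
The procedure $\mathsf{Test}(x,q)$ runs this stage with $\tau=q/8$ and accepts exactly when $b\le4q$. If $q\ge1$, it accepts without queries.

The procedure $\mathsf{Est}(x,\tau)$ then takes $\lceil8b\lambda/\tau^2\rceil$ further answers and returns their mean. Since $b\ge4\tau$, its error is at most $\tau/2+\tau^2/(8b)\le\tau$.

Each pair $(x,\tau)$ fails with probability at most $4e^{-\lambda}=\delta\tau/K^n$. These probabilities sum to at most $\delta$. ∎

### A.2 Proof of Theorem 3.4

**Upper Bound.** As in Corollary 3.3, it suffices to work on $\mathcal G_K$ with $K$ the least power of two above $2n\sigma/(\rho\epsilon)$. As in Section 5.4, it then suffices to solve the following task for $p\in[\rho,1]$ and $\eta\le p$. Using $\tilde O(p^{1+1/n}/\eta^3)$ queries, compute $G\le F$ with $G\ge F-\eta$ on $\{F\le p\}$.

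A dyadic box of mass at least $\eta/\ell^n$ has volume at least $v=\eta/(\sigma\ell^n)$. Consider each of the at most $\ell^n$ partitions of the grid into translates of a dyadic box of volume at least $v$. Arrange its boxes in rows along the most finely divided coordinate. There are at most $v^{-(1-1/n)}$ rows.

In each row, run a binary search on the top corners using $\mathsf{Test}(\cdot,p)$. Treat the position before the row as accepted and the position after it as rejected. The search finds an accepted position followed by a rejected one. Add the accepted corner to $S$ if it belongs to the row. All later corners in the row have $F>p$.

Thus $S^\downarrow$ contains every dyadic box of volume at least $v$ that lies in $\{F\le p\}$. Moreover, $F\le4p$ on $S$ and $|S|=\tilde O(\eta^{-(1-1/n)})$. By Lemma 5.2, $G=\mathsf{Explore}(S,\eta)$ has the required accuracy.

To bound $\mathcal D(S^\downarrow)$, partition the grid into dyadic cubes of side $s\in(p^{1/n}/2,p^{1/n}]$. There are two kinds of cubes to consider.

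- The cubes contained in $S^\downarrow$ fall into $s^{1-n}$ columns. Those in one column lie below a single point of $S$, so their total mass is at most $4p$.
- The cubes partly contained in $S^\downarrow$ number at most $ns^{1-n}$, because each chain of translates by multiples of $s\mathbf 1$ contains at most one. Each has mass at most $\sigma s^n$.

Therefore $\mathcal D(S^\downarrow)\le4ps^{1-n}+n\sigma s=O(p^{1/n})$. The searches and the call to $\mathsf{Explore}$ together use
$$\tilde O\Big(\big(\eta^{-(1-1/n)}+p^{1/n}/\eta\big)\,p/\eta^2\Big)=\tilde O\big(p^{1+1/n}/\eta^3\big)$$
queries, as required.

**Lower Bound.** Let $h=c\rho^{1/n}$, $J=\lfloor\rho^{-(1-1/n)}\rfloor$ and $m=\lfloor1/(9\epsilon)\rfloor$. Take the $h$-packing of size $J$ from Lemma 4.4, with $n_b=1$. Under $\mathcal D_0$, each cube $C_a=a-[0,h]^n$ carries uniform mass $\rho$. The remaining mass, which is at least $1/2$ for small $\rho$, is uniform on $[1-\frac1{2n},1]^n$.

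Along the first coordinate, cut the upper half of $C_a$ into $m$ equal slabs. Obtain $\mathcal D_{a,j}$ by doubling the density on the lower half of slab $j$ and removing it from the upper half. All densities are at most $2c^{-n}\le\sigma$.

Let $\omega_a(x)\in[0,1]$ be the fraction of the cross-section of $C_a$ lying below $(x_2,\dots,x_n)$. Then
$$0\le F_{a,j}(x)-F_0(x)\le\omega_a(x)\frac\rho{4m},$$
and the difference vanishes unless $x_1$ is strictly inside the range of slab $j$. So, for given $x$ and $a$, it is nonzero for at most one $j$. When it is nonzero, $C_a$ contributes at least $\omega_a(x)\rho/2$ to $F_0(x)$, and $F_{a,j}(x)\le1/2$.

Summing over those $a$ with a nonzero difference, the average in Lemma 4.1 is at most
$$\frac1{Jm}\cdot\frac{(\rho/(4m))^2\sum_a\omega_a(x)^2}{(\rho/2)\sum_a\omega_a(x)}\le\frac\rho{8Jm^3}.$$
Identifying $(a,j)$ therefore requires $\Omega(Jm^3/\rho)=\Omega(\rho^{-(2-1/n)}\epsilon^{-3})$ queries.

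Finally, let $x_{a,j}$ be $a$ with its first coordinate replaced by the midpoint of slab $j$. By the packing property, only mass from $C_a$ lies below this point. So all the CDFs are at most $\rho$ there. The difference $F_{a,j}-F_0$ equals $\rho/(4m)>2\rho\epsilon$ at $x_{a,j}$ and vanishes at every other $x_{a',j'}$. Given a relative $(\rho,\epsilon)$-approximation $\widetilde P$, maximizing $\widetilde P-F_0$ over these points identifies $(a,j)$. ∎
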